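# Lower Bounds for Quantum Parameter Estimation Beyond Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—For an unknown element of a compact group, Walter and Renes bounded the volume of confidence regions from below in terms of the confidence level and the representation carried by the probe. We determine how far compactness can be relaxed among connected unimodular Lie groups, when the confidence level must hold for every parameter value. The bound extends to all representations of such a group if and only if the group is amenable. Every non-amenable group in this class obeys a zero–infinity law instead. A representation either admits no regions of bounded volume at any positive confidence level, or it admits, at every level below one, pure probes whose regions have arbitrarily small volume. For noncompact semisimple groups with finite center, the law also holds, with mixed probes, on homogeneous spaces with compact stabilizer. Under an energy constraint, we find the exact order of the optimal volume on the group for the unitary minimal principal series of these groups, and for all nontrivial irreducible representations of the Lorentz groups. As an application, $N$ parallel uses can confine a displacement-free Gaussian unitary on $n$ modes to regions of bounded volume if and only if $N\ge n$.

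**Index Terms**—Quantum parameter estimation, confidence regions, amenable groups, Hunt–Stein theorem, Heisenberg limit, Gaussian unitaries.

## I. Introduction and Summary of Results

Many quantities measured in quantum physics are elements of a symmetry group. Phases and rotations form compact groups. Phase-space displacements, squeezing operations and Lorentz transformations do not. In each case one prepares a probe, lets the unknown transformation act on it, and measures. A *region estimator* turns the outcome into a set that contains the true parameter with a prescribed probability $p$. The invariant volume of this set quantifies what remains unknown.

Let a compact group $G$ act on the probe through a representation $\pi$, and let $X=G/K$ be the parameter space. Walter and Renes [1] proved that the largest reported volume satisfies

$$V_{\max}\ge \frac{p}{D_X(\pi)} \tag{1}$$

for every probe and every estimator. For $X=G$ the constant is $D_G(\pi)=\sum_\lambda d_\lambda\min\{d_\lambda,m_\lambda\}/|G|$, where $d_\lambda$ and $m_\lambda$ are the dimensions and multiplicities of the irreducible components. They asked whether compactness can be relaxed.

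In this work we answer the question for connected unimodular Lie groups. A noncompact space has no uniform prior, so we require success probability at least $p$ at every parameter value. We write $V_X(\pi,p)$ for the infimum of $V_{\max}$ over all such probes and estimators. The variational formula for $D_X(\pi)$ in [1] makes sense without compactness, and (1) then holds for all *covariant* estimators. The issue is whether other estimators can do better.

For *amenable* groups they cannot. A Hunt–Stein argument shows that (1) holds for all estimators, and the constant is optimal as $p\to0$ (Theorem 2 in Section II). This covers position and momentum shifts.

Our main result is that the bound fails completely for every other group in the class. A non-amenable $G$ has a distinguished closed subgroup $P$, which for semisimple groups is a minimal parabolic subgroup. We prove that for all $0<p<1$,

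$$V_G(\pi,p)=\begin{cases}0&\text{if $\pi|_P$ and $L^2(P)$ have a nonzero subrepresentation in common,}\\ \infty&\text{otherwise}\end{cases} \tag{2}$$

(Theorem 6 in Section III). Thus the optimal volume is never a finite positive number, and the validity of (1) for all representations characterizes amenability (Corollary 7). For noncompact semisimple groups with finite center, (2) also holds on every $G/K$ with $K$ compact (Theorem 8).

The construction rests on the following observation. There are $h_1,\dots,h_m\in G$ such that, *whatever $g$ is*, most of the products $gh_i$ lie very close to $P$. We superpose the $h_i$-translates of a probe suited to estimating an element of $P$. A measurement designed for $P$ then places $g$ in one of $m$ thin neighborhoods of null sets. The number $m$ depends only on the confidence level, so the total volume can be made arbitrarily small. We make no claim about the diameter of the regions.

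These probes have growing energy. For noncompact semisimple groups with finite center, we therefore study the optimal volume $V_G(\pi,p,E)$ at mean energy at most $E$ (Section IV). At fixed $0<p<1$ we obtain the Heisenberg limit

$$V_G(\pi,p,E)=\Theta\big(E^{-\dim G/P}\big) \tag{3}$$

for every unitary minimal principal series (Theorem 11). The same holds for every nontrivial irreducible representation of $SO_0(d,1)$, $d\geq2$, and of its finite covers (Corollary 12). In an irreducible representation, covariant estimators cannot reach volumes tending to zero at any energy.

Finally we consider an unknown displacement-free Gaussian unitary on $n$ modes, applied $N$ times in parallel (Section V). For $N<n$ no scheme has bounded volume, even with unlimited energy and ancillas. For $N\ge n$ the volume can be made arbitrarily small without ancillas. For one mode, one use and no ancilla, the optimum is $\Theta(1/E)$.

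Covariant measurements have been studied extensively [2], including their maximal likelihood [3], the affine group [4], and their description through the Plancherel measure [5]. The role of amenability in the Hunt–Stein theorem is classical [6], and quantum versions of that theorem are due to Holevo, Ozawa and Bogomolov [2], [7], [8]. Classical statistics also has examples in which invariant procedures are not minimax, such as Peisakoff's free-group example (see [9]). The closest precursor of our construction is the use of the triangular subgroup by James and Stein to improve the invariant estimator of a covariance matrix [10]. The contraction that we use comes from Furstenberg's boundary theory [11].

Recent tomography protocols for pure Gaussian states use symplectic-covariant measurements [12], [13], and [14] notes that non-amenability obstructs the usual optimality argument for covariant cloners. To our knowledge, the law (2) and the limits (3) are new.

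*Notation and Conventions:* Throughout, $G$ is a connected unimodular Lie group with Haar measure $\mu_G$. The space $X=G/K$ has positive dimension, $K$ is compact, and $\mu_X$ is the image of $\mu_G$. A closed subgroup $H$ carries a left Haar measure $\mu_H$ and acts on $L^2(H)$ by left translation. Representations are unitary and strongly continuous, on separable Hilbert spaces. We write $\langle\rho,T\rangle=\operatorname{tr}\rho T$ and $g\cdot T=\pi(g)T\pi(g)^\dagger$. Operator integrals are weak integrals. A subnormalized POVM is completed by one further outcome, on which the empty region is reported. We set $p/0=\infty$ and $p/\infty=0$.

## II. Region Estimators and the Amenable Lower Bound

A *probe* is a $K$-invariant state $\rho$. At the parameter $x=gK$ the experimenter receives $\rho^x=g\cdot\rho$. As in [1], a *region estimator* is a POVM $M$ on a measurable space $Y$ together with a measurable set $\mathcal E\subseteq X\times Y$. On outcome $y$ it reports the section $\mathcal E_y\subseteq X$. With $\mathcal E_x\subseteq Y$ the other section, put

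$$p_{\rm worst}=\inf_x\langle\rho^x,M(\mathcal E_x)\rangle,\qquad V_{\max}=\sup_y\mu_X(\mathcal E_y).$$

Then $V_X(\pi,p)$ is the infimum of $V_{\max}$ subject to $p_{\rm worst}\ge p$.

Suppose that $p_{\rm worst}\ge p>0$ and $V_{\max}=V<\infty$. The tests $T_g=M(\mathcal E_{gK})$ satisfy

$$0\le T_g\le \mathbb 1,\qquad \langle g\cdot\rho,T_g\rangle\ge p,\qquad \int_G T_g\,d\mu_G(g)\le V\mathbb 1. \tag{4}$$

The last inequality follows from Tonelli's theorem [1, Lemma 1]. Define

$$D_X(\pi)=\sup\Big\{\|T\|:\ T\ge0\text{ bounded and $K$-invariant},\ \int_G g\cdot T\,d\mu_G(g)\le\mathbb 1\Big\}. \tag{5}$$

For compact $G$ this is the optimization problem solved in [1, Section III]. For irreducible $\pi$, the Schur orthogonality relations show that $D_G(\pi)$ is the formal degree if $\pi$ is square-integrable, and it is zero otherwise. In both cases $D_X(\pi)\le D_G(\pi)<\infty$.

Call an estimator *covariant* if $T_g=g\cdot T_e$. Then $V>0$ by continuity, and $T_e/V$ is feasible in (5). Hence $p\le\|T_e\|\le VD_X(\pi)$, which is (1). Amenability reduces the general case to this one.

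**Lemma 1.** *Let $H$ be an amenable Lie group, not necessarily connected or unimodular. Suppose a state $\rho$ and a weakly measurable family $(T_h)$ satisfy (4) with $H$ in place of $G$. Then so do $\rho$ and a family of the form $(h\cdot T)$.*

*Proof:* By Reiter's condition [15], there are probability measures $\nu_j$ on $H$ whose total variation distance from their right translates by $h$ tends to zero, uniformly for $h$ in compact sets. Put

$$T^{(j)}=\int g^{-1}\cdot T_g\,d\nu_j(g).$$

A subsequence converges weak-$\star$ to some $T$ with $0\le T\le\mathbb 1$ and $\langle\rho,T\rangle\ge p$.

Let $\sigma$ be a state and $C\subseteq H$ compact. For $h\in C$, replacing $g$ by $gh$ in the integrand changes $T^{(j)}$ by $o(1)$ in norm. Since $h\cdot((gh)^{-1}\cdot T_{gh})=g^{-1}\cdot T_{gh}$, we obtain

$$\int_C\langle\sigma,h\cdot T^{(j)}\rangle\,d\mu_H(h)\le\int d\nu_j(g)\int_H\langle g\cdot\sigma,T_{gh}\rangle\,d\mu_H(h)+o(1)\le V+o(1).$$

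Let $j\to\infty$ using dominated convergence, and then let $C$ exhaust $H$. ∎

**Theorem 2** (Amenable lower bound). *If $G$ is amenable, then every representation satisfies*

$$V_X(\pi,p)\ge\frac p{D_X(\pi)}\qquad\text{and}\qquad\lim_{p\to0}\frac{V_X(\pi,p)}p=\frac1{D_X(\pi)}.$$

*Proof:* Apply Lemma 1 to (4) and average $T$ over $K$. This preserves (4), because $\rho$ is $K$-invariant and $\mu_G$ is right-invariant. The bound follows as for covariant estimators.

For the limit, let $0<c<D_X(\pi)$. Choose a feasible $T$ in (5) and a state $\rho$ with $\langle\rho,T\rangle>c$. By averaging we may take $\rho$ to be $K$-invariant. Then $\langle\rho^x,T\rangle>c$ on a neighborhood of the base point, and for small $p$ this neighborhood contains a Borel set $W$ of volume $p/c$. Measure the POVM with density $y\cdot T$ on $G$, and report $yW$. By unimodularity, the success probability at every parameter is $\int_W\langle\rho^x,T\rangle\,d\mu_X(x)\ge p$. ∎

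*Restriction to Subgroups:* Let $H\subseteq G$ be a closed subgroup. We call $\pi$ *$H$-localizable* if a nonzero subrepresentation of $\pi|_H$ is equivalent to a subrepresentation of $L^2(H)$.

**Lemma 3.** *If $V_X(\pi,p)<\infty$ for some $p>0$, then $\pi$ is $H$-localizable for every closed amenable subgroup $H$.*

*Proof:* Start from (4). Choose a compact neighborhood $U$ of $e$ in $G$ on which $\|u\cdot\rho-\rho\|_1\le p/2$. For $h\in H$ put

$$T'_h=\frac1{\mu_G(U)}\int_UT_{hu}\,d\mu_G(u).$$

Then $\langle h\cdot\rho,T'_h\rangle\ge p/2$. For fixed $g$, any two elements $h_0,h$ of $\{h\in H:g\in hU\}$ satisfy $h_0^{-1}h\in UU^{-1}$. Tonelli's theorem therefore gives

$$\int_HT'_h\,d\mu_H(h)\le\frac{\mu_H(H\cap UU^{-1})}{\mu_G(U)}\,V\,\mathbb 1 .$$

By Lemma 1 there is a nonzero $T\ge0$ for which $\int_Hh\cdot T\,d\mu_H$ is bounded. Choose $\phi\ne0$ with $|\phi\rangle\langle\phi|\le T$. The map sending $\psi$ to the function $h\mapsto\langle\pi(h)\phi|\psi\rangle$ is a nonzero bounded intertwiner into $L^2(H)$. Its polar decomposition gives the required equivalence. ∎

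**Lemma 4.** *If $\pi$ is $H$-localizable, there are a unit vector $\psi$ and a POVM $M$ on $H$ with the following property. For every $\eta>0$ there is a compact $C\subseteq H$ such that, for all $b\in H$, the outcome $y$ in the state $\pi(b)\psi$ satisfies*

$$\mathbb P(b\in yC)\ge1-\eta. \tag{6}$$

*Moreover, $\pi(b)\psi\to0$ weakly as $b$ leaves every compact subset of $H$.*

*Proof:* Identify the common subrepresentation with a subspace of $L^2(H)$, and let $\psi$ be any unit vector in it. Let $M$ be the position measurement compressed to this subspace. Then $b^{-1}y$ has density $|\psi|^2$ for every $b$, which gives (6). The last claim holds because matrix coefficients of $L^2(H)$ vanish at infinity. ∎

## III. Non-Amenable Estimation

We recall some structure theory [11], [15], [16]. A connected Lie group is amenable exactly when its quotient by the solvable radical is compact. Let $G$ be non-amenable. Dividing this quotient by its center and by its compact simple factors gives a noncompact semisimple group $S$ with trivial center. The kernel of $G\to S$ is amenable.

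Let $S=\mathsf{KAN}$ be an Iwasawa decomposition, $\mathsf{MAN}$ the corresponding minimal parabolic subgroup, and $\bar{\mathsf N}$ the opposite unipotent subgroup. We define $P\subseteq G$ as the preimage of $\mathsf{MAN}$. It is closed and amenable. It has smaller dimension than $G$, so $\mu_G(P)=0$. If $G$ is itself semisimple with finite center, we take $S=G$, which gives the same $P$.

The flag manifold $F=P\backslash G$ is compact, and $\mathsf K$ acts transitively on it from the right. Let $o$ be its base point. By the Bruhat decomposition, $v\mapsto ov$ maps $\bar{\mathsf N}$ diffeomorphically onto an open set of full $\mathsf K$-invariant measure. Fix $\xi_+$ in the open positive Weyl chamber of $\mathfrak a$ and put $a_t=\exp(-t\xi_+)$. As $t\to\infty$,

$$a_t^{-1}va_t\to e\quad(v\in\bar{\mathsf N}),\qquad a_tna_t^{-1}\to e\quad(n\in\mathsf N), \tag{7}$$

uniformly on compact sets. We also write $a_t$ for a lift of this one-parameter group to $P$.

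**Lemma 5.** *For every $\eta>0$ there are a compact set $\Omega\subseteq\bar{\mathsf N}$ invariant under conjugation by $\mathsf M$, elements $k_1,\dots,k_m\in G$, and a probability vector $(w_i)$ such that, for all $z\in F$,*

$$\mathbb P_{k\in\mathsf K}(zk\in o\Omega)\ge1-\eta,\qquad\sum_{i:\ zk_i\in o\Omega}w_i\ge1-\eta .$$

*Here $k$ is Haar distributed.*

*Proof:* Choose a continuous $\chi\colon F\to[0,1]$ with compact support in $o\bar{\mathsf N}$ and mean at least $1-\eta/2$. Choose $\Omega$ so that $o\Omega$ contains the support. Since $\mathsf M$ is compact, we can enlarge $\Omega$ to make it invariant. For every $z$, the integral $\int_{\mathsf K}\chi(zk)\,dk$ equals the mean of $\chi$. This proves the first inequality.

The function $\chi(zk)$ is uniformly continuous on $F\times\mathsf K$. Hence some Riemann sum $\sum_iw_i\chi(zk_i)$ is within $\eta/2$ of the integral for all $z$. Lifting the $k_i$ to $G$ proves the second inequality. ∎

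**Theorem 6** (Zero–infinity law). *Let $G$ be non-amenable and $X=G$. For every representation $\pi$ the following are equivalent:*

1. *$V_G(\pi,p)<\infty$ for some $p>0$.*
2. *$\pi$ is $P$-localizable.*
3. *For every $p<1$ and $\varepsilon>0$, there are a pure probe and an estimator with $p_{\rm worst}\ge p$ and $V_{\max}\le\varepsilon$.*

*Proof:* Clearly 3) implies 1), and 1) implies 2) by Lemma 3. Assume 2), and fix $\eta,\varepsilon>0$.

Take $\Omega$, $k_1,\dots,k_m$ and $(w_i)$ from Lemma 5. Take $\psi$, $M$ and $C\subseteq P$ from Lemma 4, with error $\eta/m$. The set $C$ is compact and $\mu_G$-null. Hence there is a compact neighborhood $U$ of $e$ in $G$ with

$$\mu_G(CU)\le\varepsilon/m,\qquad\|\pi(u)\psi-\psi\|\le\sqrt{\eta/m}\quad(u\in U). \tag{8}$$

The set $oU$ is a neighborhood of $o$, and $o\Omega a_t=o\,(a_t^{-1}\Omega a_t)$. By (7), $o\Omega a_t\subseteq oU$ for all large $t$.

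Choose such times $t_1,\dots,t_m$ successively, and put $h_i=k_ia_{t_i}$ and $\psi_i=\pi(h_i)\psi$. Because $\pi(a_t)\psi\to0$ weakly, we can arrange that $|\langle\psi_i|\psi_j\rangle|\le1/(2m)$ for $i\ne j$. The Gram matrix of the $\psi_i$ then has its spectrum in $[\frac12,\frac32]$.

The probe is the normalization of $\Psi=\sum_i\sqrt{w_i}\,\psi_i$. We measure $M$ and, on outcome $y\in P$, report

$$\mathcal E_y=\bigcup_{i=1}^m y\,C\,U\,h_i^{-1}.$$

This defines a closed subset of $G\times P$. By unimodularity and (8), every region has volume at most $\varepsilon$.

Now fix $g\in G$ and let $R=(\mathbb 1-M(\mathcal E_g))^{1/2}$. Call $i$ *good* if $ogk_i\in o\Omega$. For a good index we have $ogh_i\in oU$, so $gh_i=bu$ with $b\in P$ and $u\in U$. If $b\in yC$, then $g=buh_i^{-1}\in\mathcal E_y$. Thus $\|R\pi(b)\psi\|^2\le\eta/m$, and (8) gives

$$\|R\pi(g)\psi_i\|=\|R\pi(b)\pi(u)\psi\|\le2\sqrt{\eta/m}.$$

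Since $\sum_i\sqrt{w_i}\le\sqrt m$, the good indices contribute at most $2\sqrt\eta$ to $\|R\pi(g)\Psi\|$. The other indices have total weight at most $\eta$, so by the Gram bound they contribute at most $\sqrt{3\eta/2}$. As $\|\Psi\|^2\ge\frac12$, the failure probability is at most

$$2\big(2+\sqrt{3/2}\,\big)^2\eta\le21\eta$$

for every $g$. Choosing $\eta=(1-p)/21$ proves 3). ∎

The guarantee holds at every parameter, so the same scheme works for every prior.

**Corollary 7.** *A connected unimodular Lie group $G$ is amenable if and only if $V_G(\pi,p)\ge p/D_G(\pi)$ for all representations $\pi$ and all $0<p<1$.*

*Proof:* One direction is Theorem 2. For the other, let $G$ be non-amenable. Every nonzero subrepresentation $\pi$ of $L^2(G)$ has $V_G(\pi,p)<\infty$ by Lemma 4, and hence $V_G(\pi,p)=0$ by Theorem 6. It remains to find one with $D_G(\pi)<\infty$.

Let $\varphi\in C_c(G)$ be real, nonzero and invariant under inversion. The operator $f\mapsto f*\varphi$ is bounded, self-adjoint and nonzero, and it commutes with left translations. For small $\delta>0$, its spectral subspace for $\{|t|\ge\delta\}$ is a nonzero subrepresentation $\pi$. Each $f$ in it equals $f'*\varphi$ with $\|f'\|\le\|f\|/\delta$, so $f$ is continuous and $\|f\|_\infty\le\|\varphi\|\|f\|/\delta$.

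Thus this subspace contains a vector $q$ with $f(g)=\langle\pi(g)q|f\rangle$, and so $\int g\cdot|q\rangle\langle q|\,d\mu_G=\mathbb 1$. For any $T$ feasible in (5), unimodularity gives

$$\|T\|\le\operatorname{tr}T=\int_G\langle q|\,g\cdot T\,|q\rangle\,d\mu_G(g)\le\|q\|^2 .\qquad∎$$

*Homogeneous Spaces:* On $G/K$ the probe must be $K$-invariant. We then have to average over a continuum of translates, and a thin region may sweep out a large volume. We compensate by measuring one coordinate of $\mathsf A$ sharply. This increases the uncertainty in $\mathsf N$, which (7) contracts away.

**Theorem 8.** *Let $G$ be noncompact and semisimple with finite center, and let $K$ be any compact subgroup. For all $0<p<1$, the volume $V_{G/K}(\pi,p)$ is zero if $\pi$ is $P$-localizable and infinite otherwise.*

*Proof:* The second claim is Lemma 3. For the first, choose the Iwasawa decomposition so that $K\subseteq\mathsf K$. Regions in $G/\mathsf K$ lift to regions of the same volume in $G/K$, so we may assume $K=\mathsf K$.

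Fix $\eta>0$ and take $\Omega$ from Lemma 5. Lemma 14 in the Appendix gives compact sets $B_\varepsilon\subseteq\mathfrak a$ that decrease to a subset of a hyperplane as $\varepsilon\downarrow0$. For each $\varepsilon$ it also gives $\psi$, $M$ and $C$ satisfying (6), with

$$C\subseteq\mathsf M\exp(B_\varepsilon)\,C'$$

for some compact $C'\subseteq\mathsf N$. Use the probe

$$\rho=\int_{\mathsf K}(ka_t)\cdot|\psi\rangle\langle\psi|\,dk,$$

measure $M$, and report the image of $yCa_t^{-1}\Omega$ in $G/\mathsf K$.

Fix $g$. With probability at least $1-\eta$ over $k$, we can write $gk=ba_t^{-1}v$ with $b\in P$ and $v\in\Omega$. The received vector is then $\pi(b)\pi(a_t^{-1}va_t)\psi$. For large $t$ it is within $\eta$ of $\pi(b)\psi$, uniformly in $v$. Hence $b\in yC$ with probability at least $1-2\eta$, and in that event the region contains $g\mathsf K$. Thus $p_{\rm worst}\ge1-3\eta$.

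By left invariance the region has volume $\mu_G(a_tCa_t^{-1}\Omega\mathsf K)$. By (7), this set eventually lies in any given neighborhood of the compact set

$$\mathsf M\exp(B_\varepsilon)\Omega\mathsf K=\exp(B_\varepsilon)\Omega\mathsf K .$$

The limit superior of the volume as $t\to\infty$ is therefore at most $\mu_G(\exp(B_\varepsilon)\Omega\mathsf K)$. This tends to zero with $\varepsilon$, because $\mathsf A\times\bar{\mathsf N}\times\mathsf K\to G$ is a diffeomorphism. ∎

## IV. Asymptotics

In this section $X=G$ is noncompact and semisimple with finite center. Give $\mathfrak g$ the inner product defined by the Killing form and the Cartan involution, and let $(Y_j)$ be an orthonormal basis. The *energy* $\Lambda\ge\mathbb 1$ is defined by the closed quadratic form

$$\|\Lambda\psi\|^2=\|\psi\|^2+\sum_j\|d\pi(Y_j)\psi\|^2 .$$

Let $V_G(\pi,p,E)$ be the optimal volume among probes with $\langle\rho,\Lambda\rangle\le E$. Implied constants may depend on $\pi$ and $p$.

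The identity $d\pi(Y)\pi(g)=\pi(g)\,d\pi(\operatorname{Ad}(g^{-1})Y)$ and operator monotonicity of the square root give

$$\langle g\cdot\rho,\Lambda\rangle\le\|\operatorname{Ad}(g^{-1})\|\,\langle\rho,\Lambda\rangle. \tag{9}$$

We also use that, with suitable normalizations,

$$\mu_G(C\,\Omega)=\mu_P(C)\,\mu_{\bar{\mathsf N}}(\Omega) \tag{10}$$

for compact $C\subseteq P$ and $\Omega\subseteq\bar{\mathsf N}$ [16, Chapter VIII].

The lower bound adapts the truncation used in [1] for energy-bounded phase estimation. Let $\Pi_L$ be the spectral projection of $\Lambda$ for $[1,L]$.

**Proposition 9.** *If $\operatorname{tr}\Pi_L=O(L^\gamma)$, there is $c>0$ such that $V_G(\pi,p,E)\ge c\,p^{\gamma+1}E^{-\gamma}$ for all $E\ge1$ and $0<p<1$.*

*Proof:* Let $U$ be a compact neighborhood of $e$ on which $\|\operatorname{Ad}(g^{-1})\|\le2$. For $g\in U$, (9) gives $\langle g\cdot\rho,\mathbb 1-\Pi_L\rangle\le2E/L$. The tests in (4) satisfy $T_g\le2\Pi_LT_g\Pi_L+2(\mathbb 1-\Pi_L)$. Hence

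$$p\le2\operatorname{tr}(\Pi_LT_g)+4E/L .$$

Set $L=8E/p$ and integrate over $U$. Then (4) yields $V\operatorname{tr}\Pi_L\ge p\,\mu_G(U)/4$. ∎

**Proposition 10.** *Let $\pi$ be $P$-localizable. Let $\xi$ lie in the closed positive Weyl chamber, with $\|\operatorname{ad}\xi\|=1$, and put $\kappa=\operatorname{tr}(\operatorname{ad}\xi|_{\mathfrak n})$. Then $V_G(\pi,p,E)=O(E^{-\kappa})$ as $E\to\infty$, for every $p<1$.*

*Proof:* Fix $\eta>0$ and take $\psi$, $M$, $C$ from Lemma 4. Smooth vectors are dense. So there are a smooth unit vector $\psi'$ and a closed ball $B\subseteq\bar{\mathfrak n}$ about zero such that $\|\pi(v)\psi'-\psi\|\le\eta$ on $\Omega_0=\exp B$.

By Lemma 5 and (7), there are fixed elements $h_i=k_ia_{t_0}$ such that, for every $g$, the indices with $gh_i\in P\Omega_0$ have weight at least $1-\eta$. For $t\ge0$ put $s_t=\exp(-t\xi)$ and $\Omega_t=s_t^{-1}\Omega_0s_t$. Then $\Omega_t\subseteq\Omega_0$, and its Haar measure is $e^{-\kappa t}$ times that of $\Omega_0$.

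Let the probe be the mixture of the vectors $\pi(h_is_t)\psi'$ with weights $w_i$. Its energy is $O(e^t)$ by (9). Measure $M$ and report $\bigcup_iyC\Omega_t(h_is_t)^{-1}$, which has volume $O(e^{-\kappa t})$ by (10). If $gh_i\in P\Omega_0$, then $gh_is_t=bv$ with $b\in P$ and $v\in\Omega_t$. In that case the region contains $g$ with probability at least $1-2\eta$. Hence $p_{\rm worst}\ge1-3\eta$. ∎

Section V gives families in which $\kappa=\gamma$. With a different probe, Proposition 9 is attained for every $G$. By a *unitary minimal principal series* we mean a representation unitarily induced from an irreducible unitary representation of $\mathsf{MA}$, extended trivially to $\bar P=\mathsf{MA}\bar{\mathsf N}$.

**Theorem 11** (Heisenberg limit). *For every unitary minimal principal series $\pi$ and every $0<p<1$,*

$$V_G(\pi,p,E)=\Theta(E^{-\gamma})\quad(E\to\infty),\qquad\gamma=\dim G/P=\dim\mathsf N .$$

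*Proof:* The Casimir operator of $G$ acts as a scalar. Hence $\Lambda^2$ equals a constant plus twice the nonnegative Casimir operator of $\mathsf K$. The latter is a Laplace-type operator on the sections of a vector bundle over $\mathsf K/\mathsf M$. Weyl's law gives $\operatorname{tr}\Pi_L=O(L^\gamma)$, and Proposition 9 gives the lower bound.

For the upper bound, realize $\pi$ on vector-valued functions in $L^2(\mathsf N)$, viewing $\mathsf N$ as an open subset of $G/\bar P$ [17]. Then $\mathsf N$ acts by left translation, and $(\pi(a)f)(x)$ is a constant multiple of $f(a^{-1}xa)$ for $a\in\mathsf A$. Fix a smooth compactly supported $\varphi$ of norm one on $\mathfrak n$, and put

$$\psi_s(\exp Y)=s^{\gamma/2}\varphi(sY).$$

The generators are first-order differential operators, so $\|\Lambda\psi_s\|=O(s)$.

We next define the measurement. For each simple restricted root $\alpha_j$, $1\le j\le l$, choose a nonzero root vector $Z_j$. Let $A_j$ be the self-adjoint generator of *right* translation along $\exp(\mathbb RZ_j)$, and put $J_j=\log|A_j|$. Then $J_j$ commutes with $\pi(\mathsf N)$, and

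$$\pi(a)^\dagger J_j\pi(a)=J_j-\alpha_j(\log a).$$

Fix a real $\chi\in C_c(\mathbb R)$ with $\int\chi^2=1$. The formula

$$(Wf)(r,x)=\big(\chi(J_l-r_l)\cdots\chi(J_1-r_1)f\big)(x)$$

defines an isometry into $L^2(\mathbb R^l\times\mathsf N)$. Measure $(r,x)$ and output $y=x\exp\zeta$, where $\zeta\in\mathfrak a$ is determined by $\alpha_j(\zeta)=\log s-r_j$. By the commutation relations above, for $b\in\mathsf{NA}$ the law of $b^{-1}y$ in the state $\pi(b)f$ equals the law of $y$ in the state $f$.

Take $\Omega$, $k_i$, $w_i$ from Lemma 5. We claim that there are balls $B_{\mathfrak n}$ and $B_{\mathfrak a}$ about zero such that, for all large $s$ and all $u\in\mathsf M\Omega$,

$$\mathbb P\big(y\in\exp(s^{-1}B_{\mathfrak n})\exp B_{\mathfrak a}\big)\ge1-\eta\quad\text{in the state }\pi(u)\psi_s. \tag{11}$$

To see this, pass unitarily to the coordinates $Y=s\log x$ and $r_j-\log s$. Each $u$ fixes the base point of $G/\bar P$. So the rescaled vector $\pi(u)\psi_s$ converges in norm, uniformly in $u$, to $c_u\varphi(L_u^{-1}Y)$. Here $L_u$ is the derivative of $u$ at the base point and $c_u$ is a matrix depending continuously on $u$. These limits form a compact set.

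In the new coordinates the group law of $\mathsf N$ converges to addition. Hence $e^{i\tau A_j/s}$ converges strongly to translation by $\tau Z_j$, and bounded continuous functions of $A_j/s$ converge strongly. Applied to a fixed vector, the rescaled isometries $W$ thus converge for each value of $r$. The limit is again an isometry, so they converge strongly, and uniformly on compact sets of vectors. The outcome laws therefore converge in total variation, uniformly in $u$, to a compact and hence tight family. This proves (11).

Finally, use the mixture of the $\pi(k_i)\psi_s$ with weights $w_i$, which has energy $O(s)$. Report

$$\bigcup_i\,y\exp(B_{\mathfrak a})\exp(s^{-1}B_{\mathfrak n})\,\mathsf M\,\Omega\,k_i^{-1}.$$

By (10) its volume is $O(s^{-\gamma})$. For every $g$, indices of total weight at least $1-\eta$ have $gk_i=bu$ with $b\in\mathsf{NA}$ and $u\in\mathsf M\Omega$. By (11), $p_{\rm worst}\ge1-2\eta$. ∎

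## V. Examples

### A. Position and Momentum Shifts

Let $G$ be the Heisenberg group with center $K=U(1)$, so that $X=\mathbb R^{2n}$. Let it act on $n$ modes accompanied by an $m$-dimensional ancilla. The orthogonality relations for Weyl operators [2] give

$$\int g\cdot T\,d\mu_G=(2\pi\hbar)^n\,\mathbb 1\otimes\operatorname{tr}_{\rm modes}T .$$

Every feasible $T$ in (5) thus has trace at most $m/(2\pi\hbar)^n$. A multiple of a maximally entangled projector attains this value in norm. Since $G$ is amenable, Theorem 2 gives $V_{\max}\ge p\,(2\pi\hbar)^n/m$ for all estimators, in agreement with the scale anticipated in [1].

### B. Lorentz Transformations

**Corollary 12.** *Let $G$ have finite center and Lie algebra $\mathfrak{so}(d,1)$ with $d\ge2$. Let $\pi$ be irreducible and nontrivial, and let $0<p<1$. Then $V_{G/K}(\pi,p)=0$ for every compact $K$, and*

$$V_G(\pi,p,E)=\Theta(E^{-(d-1)}).$$

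*Proof:* Here $\mathsf N\cong\mathbb R^{d-1}$, and $\mathsf{MA}$ acts on it by rotations and dilations. The nontrivial characters of $\mathsf N$ form one or two open orbits, with compact stabilizers. By the Howe–Moore theorem [18], the matrix coefficients of $\pi$ vanish at infinity, so there are no $\mathsf N$-fixed vectors. Lemma 15 in the Appendix shows that $\pi$ is $P$-localizable. Now Theorem 8 applies, and so does Proposition 10 with $\kappa=d-1$.

By the subquotient theorem [17], $\pi|_{\mathsf K}$ is contained in a representation induced from a finite-dimensional representation of $\mathsf M$. The count in the proof of Theorem 11 gives $\operatorname{tr}\Pi_L=O(L^{d-1})$, and Proposition 9 gives the matching lower bound. ∎

The physical Lorentz group, $d=3$, has no square-integrable irreducible representations. There $D_G(\pi)=0$, so no covariant estimator with positive confidence has bounded volume. The optimum over all estimators is nevertheless $\Theta(E^{-2})$.

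### C. Gaussian Unitaries

Displacement-free Gaussian unitaries on $n$ modes form the metaplectic representation $\omega$ of the double cover $G$ of $Sp(2n,\mathbb R)$. Thus $N$ parallel uses act by $\omega^{\otimes N}$ on $L^2(\mathbb R^{n\times N})$.

Let $\mathcal S_N$ be the subspace of $O(N)$-invariant wave functions. It contains $\psi^{\otimes N}$ for every centered pure Gaussian $\psi$, and it is irreducible [19]. Covariant estimators for probes in $\mathcal S_N$ therefore obey a positive lower bound that does not depend on the energy.

**Corollary 13.** *Let $X=G$ and $0<p<1$.*

1. *If $N<n$, every scheme with $p_{\rm worst}\ge p$ has $V_{\max}=\infty$, even with an arbitrary ancilla.*
2. *If $N\ge n$, the optimal volume among ancilla-free probes in $\mathcal S_N$ with mean photon number at most $E$ is $\Theta(E^{-n(n+1)/2})$.*
3. *If $n=N=1$, the optimal volume among all ancilla-free probes with mean photon number at most $E$ is $\Theta(1/E)$.*

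*Proof:* The shears form a closed vector subgroup $Z$, indexed by real symmetric matrices $R$. They multiply a wave function of $Q\in\mathbb R^{n\times N}$ by $\exp(\frac i2\operatorname{tr}RQQ^T)$.

If $N<n$, then $QQ^T$ is singular. The spectral measure of $Z$ is then carried by a Lebesgue null set, with or without an ancilla. Subrepresentations of $L^2(Z)$ have absolutely continuous spectral measure, so Lemma 3 proves 1).

If $N\ge n$, then $QQ^T$ is positive definite almost everywhere. We have $P=L\ltimes Z$, where $L$ is a double cover of the group of invertible triangular matrices. By the Cholesky decomposition, the positive definite matrices form an open $L$-orbit with finite stabilizers. By Lemma 15, every nonzero subrepresentation of $\omega^{\otimes N}$ is $P$-localizable. Apply Proposition 10 with the element $\xi$ that acts as $1$ on the Lie algebra of $Z$ and as $0$ on that of $L$. This gives $\kappa=n(n+1)/2$.

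The generators are quadratic in the mode operators, and one of them is the photon number $\hat n$ plus a constant. Hence $\Lambda$ and $1+\hat n$ bound each other up to constant factors. In the Bargmann picture, the $O(N)$-invariant polynomials are the polynomials in $n(n+1)/2$ inner products. So $\operatorname{tr}\Pi_L=O(L^{n(n+1)/2})$ on $\mathcal S_N$. For $n=N=1$ the same count holds on all of $L^2(\mathbb R)$. Proposition 9 completes the proof of 2) and 3). ∎

## VI. Conclusion

Among connected unimodular Lie groups, amenability is exactly the condition under which the representation-theoretic bound of Walter and Renes holds for all representations. For the other groups, the representation decides only whether bounded volume is possible. When it is, non-covariant estimators make the volume arbitrarily small.

Some questions remain open. For nontrivial stabilizers we proved the zero–infinity law only for semisimple groups with finite center. In each case where we determined the energy exponent, it equals the growth exponent of $\operatorname{tr}\Pi_L$. We do not know whether this holds for every irreducible $P$-localizable representation. We have also not determined the exponent for Gaussian unitaries with unrestricted ancilla-free probes, except when $n=N=1$.

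## Appendix: Two Technical Lemmas

**Lemma 14.** *Let $G$ be noncompact and semisimple with finite center, let $\pi$ be $P$-localizable, and let $\eta>0$. There are compact sets $B_\varepsilon\subseteq\mathfrak a$, decreasing to a subset of a hyperplane as $\varepsilon\downarrow0$, with the following property. For every $\varepsilon>0$, (6) holds for all $b\in P$ with some unit vector $\psi$, some POVM on $P$, and some compact $C\subseteq\mathsf M\exp(B_\varepsilon)\mathsf N$.*

*Proof:* We work in a nonzero invariant subspace $\mathcal K\subseteq L^2(P)$ that embeds in $\pi|_P$, and write $\lambda$ for left translation. Let $\ell\colon P\to\mathfrak a$ be the homomorphism $\ell(man)=\log a$.

Let $\beta$ be a positive restricted root with $\beta(\xi_+)$ maximal, and abbreviate $\beta(b)=\beta(\ell(b))$. The root space $\mathfrak g_\beta$ is central in $\mathfrak n$. Each $b\in P$ acts on it as $e^{\beta(b)}$ times an orthogonal map.

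The vector group $Z=\exp\mathfrak g_\beta$ has no fixed vectors in $L^2(P)$. We may therefore define $J$ as the logarithm of the Euclidean length of its vector of self-adjoint generators. Then

$$\lambda(b)^\dagger J\lambda(b)=J-\beta(b). \tag{12}$$

The spectral projections of $J$ lie in the von Neumann algebra generated by $\lambda(Z)$. They preserve $\mathcal K$ and commute with multiplication by functions of $\ell$.

Choose a unit vector $f\in\mathcal K$ and a closed ball $B\subseteq\mathfrak a$ about zero with $\|1_{\ell\notin B}f\|^2\le\eta/2$. Choose $\xi_0\in\mathfrak a$ with $\beta(\xi_0)=1$, and set

$$B_\varepsilon=\{\xi-\beta(\xi)\xi_0+s\xi_0:\ \xi\in B,\ |s|\le\varepsilon\}.$$

These sets are symmetric and decrease to a subset of $\ker\beta$.

Decompose $f$ along the spectral intervals $[j\varepsilon,(j+1)\varepsilon)$ of $J$. The corresponding projections commute with $1_{\ell\notin B}$, so some normalized component $\psi\in\mathcal K$ satisfies $\|1_{\ell\notin B}\psi\|^2\le\eta/2$. Let $r_0$ be the left endpoint of its interval.

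Measure $(r,x)\in\mathbb R\times P$ after applying the isometry

$$(W\phi)(r,x)=\varepsilon^{-1/2}\big(1_{[r,r+\varepsilon)}(J)\phi\big)(x),$$

and output $y=x\exp\big((r_0-r-\beta(x))\xi_0\big)$. In the state $\psi$ we have $|r-r_0|\le\varepsilon$ almost surely. By the same commutation, $\ell(x)\in B$ with probability at least $1-\eta/2$. In that event $\ell(y)\in B_\varepsilon$.

By (12), the law of $(r+\beta(b),b^{-1}x)$ in the state $\lambda(b)\psi$ does not depend on $b$. This substitution leaves $r+\beta(x)$ unchanged, so the law of $b^{-1}y$ does not depend on $b$ either. By inner regularity, some compact $C\subseteq\ell^{-1}(B_\varepsilon)$ contains $y^{-1}b$ with probability at least $1-\eta$. ∎

The next criterion is familiar from the theory of continuous wavelet transforms [20]. We include the argument for completeness.

**Lemma 15.** *Let $H=L\ltimes Z$ be a Lie group with $Z$ a vector group. Let $\mathcal O\subseteq\hat Z$ be an open $L$-orbit with compact stabilizers. If the spectral projection of $\pi|_Z$ for $\mathcal O$ is nonzero, then $\pi$ is $H$-localizable.*

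*Proof:* Fix $\zeta\in\mathcal O$, with stabilizer $L_\zeta$. By Mackey's imprimitivity theorem [21], the range of the projection carries $\operatorname{Ind}_{L_\zeta Z}^H(\tau\otimes\zeta)$ for some nonzero representation $\tau$ of $L_\zeta$. Since $L_\zeta$ is compact, $\tau$ has a nonzero subrepresentation in common with $L^2(L_\zeta)$. By induction in stages, $\pi|_H$ has one in common with $\operatorname{Ind}_Z^H\zeta$.

On the other hand, $L^2(H)=\int^\oplus_{\hat Z}\operatorname{Ind}_Z^H\zeta'\,d\zeta'$. The orbit $\mathcal O$ has positive measure, and the part of this integral over $\mathcal O$ is a multiple of $\operatorname{Ind}_Z^H\zeta$. ∎
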